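\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Super-resolution of Identical Sources, Newton's Identities\\ and a Phase Transition at Half the Cutoff Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moitra proved that point sources with separation $\Delta$ and unknown amplitudes can be stably recovered once the cutoff frequency $m$ passes $1/\Delta$, and not before. We determine the threshold for $k$ \emph{identical} sources. It is
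$$m=\max\Big(k,\frac{1}{2\Delta}\Big).$$
At this cutoff we give a deterministic algorithm that uses $\widetilde O(m)$ arithmetic operations and tolerates inverse polynomial noise. A factor $1+\eps$ above it, the algorithm tolerates white noise of constant variance, however many sources there are. Separation can also be replaced by a bound on the local density. Conversely, recovery is impossible when $m<k$, and it needs exponentially small noise when $m\le(1-\eps)/(2\Delta)$.

Linear test functions provably fail between $1/(2\Delta)$ and $1/\Delta$. We use Newton's identities instead, and we remove their exponential instability with a preconditioner made of artificial sources. The same construction gives a global stability inequality at cutoff $1/(2\Delta)$ for arbitrary known positive amplitudes. As an application we find the exact exponential rate of the sample complexity of learning a uniform mixture of many overlapping Gaussians on the line.
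\end{abstract}

\section{Introduction}

\subsection{Background}

Write $e(t)=e^{2\pi i t}$. In super-resolution we observe the noisy low-frequency coefficients
$$v_\ell=\sum_{j=1}^k u_j\,e(\ell f_j)+\eta_\ell,\qquad |\ell|\le m,$$
of a signal $x=\sum_j u_j\delta_{f_j}$, and we want the locations $f_j\in[0,1)$. Suppose they are $\Delta$-separated in the wrap-around metric. Moitra \cite{Mo} showed that this problem has a phase transition at $m=1/\Delta$. Above it the matrix pencil method amplifies noise polynomially, and below it every method amplifies noise exponentially.

The signals in that lower bound have finely tuned amplitudes that range over exponentially many scales. Often the amplitudes are not free at all. They all equal one when we recover the eigenvalues of a unitary matrix from the traces of its powers. The same is true, after scaling, for the means of a uniform mixture and for identical particles in an image \cite{HMLM}. The last part of \cite{Mo} is devoted to this case, but its algorithm needs a cutoff larger than $1/\Delta$, and the lower bound does not apply. So what is the threshold for identical sources?

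Unless we say otherwise, $u_j=1$ for all $j$ and $k$ is known. The data are then the noisy power sums
$$v_\ell=p_\ell+\eta_\ell,\qquad p_\ell=\sum_{j=1}^k\alpha_j^\ell,\qquad \alpha_j=e(f_j),\qquad 1\le\ell\le m.$$
These are $2m$ real numbers, and there is room for $1/\Delta$ sources. The most one could hope for is stable recovery at $2m=1/\Delta$. We show that this is achievable for every configuration, and in nearly linear time, apart from one global obstruction that disappears when $m\ge k$.

\subsection{Previous Work and Connections}

Donoho \cite{Do} began the study of stable super-resolution under a bound on the local density of the sources. For separated sources with unknown amplitudes, total variation minimization succeeds for large $m$ when $m\ge 2/\Delta$ \cite{CFG}, and in fact when $m\ge1.26/\Delta$ \cite{FG}. The matrix pencil method succeeds when $m>1/\Delta+1$ \cite{Mo}. Later work has sharpened the dependence on the noise \cite{DELZ} and treated clusters of sources \cite{BGY}. Theorem~\ref{thm:linear} below shows that a method that is stable for unknown amplitudes cannot go below $1/\Delta$, even if the amplitudes are promised to be $1+O(1/k)$.

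Two results on identical sources are closest to ours. Moitra \cite[Theorem 1.5]{Mo} reaches accuracy $\delta$ in time $\widetilde O(m^2)$ when $m=\Omega(\Delta^{-1}\log(1/\delta))$ and $|\eta_\ell|\le\delta^2/(4k)$. Hundrieser, Manole, Litskevich and Munk \cite{HMLM} use Newton's identities to obtain minimax rates for uniform $k$-atomic measures, including the H\"older exponent $1/r$ for clusters of size $r$. Their kernels are not band-limited and their constants depend on $k$, so the question of a threshold does not arise there. We know of no earlier guarantee below cutoff $1/\Delta$ that covers all $\Delta$-separated identical sources with polynomial noise amplification.

\paragraph{Further Connections} The algebra that we use is classical. A polynomial with all its roots on the unit circle is determined by half of its power sums together with the product of its roots. This fact underlies the Riemann--Siegel type formulas of quantum chaos \cite{BK,HKSSZ}. A similar factor of two is gained in coding theory when the error values are small integers \cite{RS}. Our contribution is to make this algebra stable for sources that are far from evenly spread.

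We borrow three analytic ideas. Replacing a measure by atoms at the barycenters of pieces of equal mass is a standard device in weighted approximation \cite{To}. We match roots by an argument of Bhatia, Elsner and Krause \cite{BEK}. Section~\ref{sec:weights} is a quantitative form of the Sturm--Hurwitz principle that a high-pass signal must change sign often (see \cite{Lo}).

\subsection{Our Results and Techniques}

Let $\|t\|$ be the distance from $t$ to the nearest integer. We measure error by the matching distance $\min_\pi\max_j\|\widehat f_j-f_{\pi(j)}\|$, and noise by
$$\|\eta\|_*=\max_{|z|=1}\Big|\sum_{\ell=1}^m\frac{\eta_\ell}{\ell}z^\ell\Big|\ \le\ (1+\log m)\max_\ell|\eta_\ell|.$$
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Running times count exact arithmetic operations and evaluations of elementary functions.

\begin{theorem}\label{thm:main}
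Let $0<\eps\le1$. Suppose the sources are $\Delta$-separated, $m\ge k$ and $(2m+1)\Delta\ge1+\eps$. There is a deterministic algorithm, using $\widetilde O(m)$ operations, whose output has matching distance at most
$$\frac{C}{\eps^{C}}\cdot\frac{\|\eta\|_*}{m}$$
from the sources whenever $\|\eta\|_*\le\eps^C/C$.
\end{theorem}

Taking $\eps=1/(2m)$ gives polynomial stability as soon as $m\ge\max(k,1/(2\Delta))$. For fixed $\eps$ the error bound is optimal up to a constant, since moving one source by $\delta$ changes the data by at most $2\pi m\delta$ in the norm $\|\cdot\|_*$. If the $\eta_\ell$ are independent centered Gaussians of variance $\sigma^2$, then $\mathbb E\|\eta\|_*=O(\sigma)$, by the Salem--Zygmund bound on dyadic blocks. So the tolerable variance does not depend on $k$ or $m$.

Both conditions on the cutoff are needed.

\begin{theorem}\label{thm:lower}
If $m<k\le1/\Delta$, there are two $\Delta$-separated sets of $k$ sources at matching distance at least $\Delta/2$ with the same $p_1,\dots,p_m$. If $k\le m\le(1-\eps)/(2\Delta)$, there are two such sets at matching distance at least $\eps\Delta/600$ with
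$$|p_\ell-p'_\ell|\le2^{-\eps k/8}\qquad\text{for }1\le\ell\le m.$$
\end{theorem}

The threshold depends only on the local density of the sources. List them in nondecreasing order, with repetitions allowed, and extend the list to all $j\in\Z$ by $f_{j+k}=f_j+1$. The following is a form of Donoho's condition \cite{Do}.

\begin{definition}
For $1\le r\le k$, the sources are \emph{$(r,\Delta)$-regular} if $f_{j+r}-f_j\ge r\Delta$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:regular}
Theorem~\ref{thm:main} holds for $(r,\Delta)$-regular sources, under the same conditions on $m$, with the noise condition $\|\eta\|_*\le\eps^C/C^r$ and the error bound
$$\frac{Cr}{m}\Big(\frac{\|\eta\|_*}{\eps^C}\Big)^{1/r}.$$
\end{theorem}

Theorem~\ref{thm:main} is the case $r=1$. The exponent $1/r$ cannot be improved: take two different $r$-tuples of reals whose first $r-1$ power sums agree, and shrink them towards a point.

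To see where $1/(2\Delta)$ comes from, differentiate the numbers $p_\ell/\ell$, their conjugates and $\sum_jf_j$ with respect to the locations. Up to constant factors, the result is a Vandermonde matrix with $2m+1$ rows, whereas the matrix pencil method uses one with $m$ rows. By \cite{Mo}, the larger matrix becomes well conditioned at about $2m=1/\Delta$. But this only concerns infinitesimal perturbations, and the usual ways of making such a statement global are ruled out.

\begin{theorem}\label{thm:linear}
Let $m\le(1-\eps)/\Delta$ and $C/\eps\le k\le1/(2\Delta)$. There are $\Delta$-separated sets $f,f^+,f^-$ of $k$ points, with $f^+$ and $f^-$ at matching distance at least $\Delta/4$ from $f$, and amplitudes $u_j=1+O(1/k)$, such that for every integer $a\ge2$ and all $0\le\ell\le m$,
$$\Big|p_\ell-\frac{p_\ell^++p_\ell^-}{2}\Big|+\Big|p_\ell-\sum_ju_je(\ell f_j^+)\Big|\le C_a\,k\,(\eps k)^{-a}.$$
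\end{theorem}

The first term shows that no linear test separates $f$ from both $f^+$ and $f^-$ with an inverse polynomial margin. Every convex set of measures that contains all admissible signals also contains a wrong answer that fits the data. The second term shows how accurately the amplitudes must be known. Deviations of order $1/k$ can push the threshold back to $1/\Delta$. On the other hand, Theorem~\ref{thm:main} absorbs deviations of order $\eps^C/(k\log 2m)$ as noise.

Our algorithm is therefore nonlinear. Newton's identities turn power sums into coefficients of $Q(z)=\prod_j(1-\alpha_jz)$, with an error that is small relative to the maximum of $|Q|$ on the circle. By itself this is useless. If the sources are spread evenly over half of the circle, that maximum exceeds $|Q'|$ at the middle source by a factor $2^{\Omega(k)}$.

Our remedy is suggested by the preconditioning viewpoint of \cite{Mo}, although our preconditioner is multiplicative and depends on the data. From a blurred image we see where sources are missing. We add artificial sources there, just off the circle, until the total density is constant. This multiplies $Q$ by a known polynomial $R$, and we prove that $QR$ is flat away from the true sources. Its degree is just above $1/\Delta$. The data give the lower half of its coefficients, and reflection in the circle gives the upper half, up to one unimodular factor. The condition $m\ge k$ is used only to find that factor.

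The flat polynomial also shows that the gain comes from \emph{knowing} the amplitudes, and not from their being equal.

\begin{theorem}\label{thm:weights}
Let $0<\eps\le1$ and $2m\Delta\ge1+\eps$. Let $u_1,\dots,u_k>0$ be arbitrary, and let $f_1<\dots<f_k<f_1+1$ and $f'_1<\dots<f'_k<f'_1+1$ each be $\Delta$-separated. Put $p_\ell=\sum_ju_je(\ell f_j)$ and $p'_\ell=\sum_ju_je(\ell f'_j)$. Then
$$\sum_ju_j|f_j-f'_j|\le\frac{C}{\eps^C}\bigg(\Big|\sum_ju_j(f_j-f'_j)\Big|^2+\sum_{\ell=1}^m\frac{|p_\ell-p'_\ell|^2}{\ell^2}\bigg)^{1/2}.$$
\end{theorem}

There is no smallness assumption, and the constant depends neither on $k$ nor on the amplitudes. Here the order of the amplitudes is known and the center of mass counts as a measurement. This is a stability result only. We do not give an efficient algorithm for unequal amplitudes.

Finally, in deconvolution the cutoff appears squared in an exponent, so halving it has a large effect.

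\begin{corollary}\label{cor:gauss}
Consider a mixture $\frac1k\sum_jN(\theta_j,\sigma^2)$ with known $k$ and $\sigma$, and with $\Delta$-separated means in $[0,B]$. For $0<\delta<1$, the means can be found within $\delta\Delta$, with probability $9/10$, from
$$(2+B/\Delta)^C\,\delta^{-2}\exp(\pi^2\sigma^2/\Delta^2)$$
samples. Conversely, let $0<\eps<1/2$, $\sigma\ge\Delta$, $k\ge C\sigma^2/(\eps\Delta^2)$ and $B\ge2k\Delta$. Then accuracy $c\eps\Delta$ requires at least $(c/k)\exp\big((1-\eps)^2\pi^2\sigma^2/\Delta^2\big)$ samples.
\end{corollary}

Deconvolving up to frequency $1/\Delta$, as the matrix pencil method requires, costs the fourth power of this exponential.

\section{The Optimal Cutoff for Identical Sources}

In this section we prove Theorem~\ref{thm:regular}. Write $\nu=\|\eta\|_*$ and set
\begin{equation}\label{eq:param}
D=\frac{2m+1}{1+\eps},\qquad N=\Big\lceil\frac{2m+1+D}{2}\Big\rceil,\qquad L=2m+2-N.
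\end{equation}
Since $D\ge1/\Delta$, the sources are $(r,1/D)$-regular. Since $2m+1-D\ge\eps(2m+1)/2$, we have
\begin{equation}\label{eq:slack}
m<D<N\le2m+1\le 2D,\qquad \min(N-D,\,L)\ge\frac{\eps(2m+1)}{4}.
\end{equation}
Regularity gives $r=f_{j+rk}-f_j\ge kr/D$, and so $k\le D$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on the unit circle, with normalized measure.

\subsection{Newton's Identities}

For a polynomial $P=\sum_{j\le n}a_jz^j$ of formal degree $n$, let $P^*=\sum_j\overline{a_{n-j}}\,z^j$ be its reflection. Then $|P^*|=|P|$ on the unit circle, and $(P_1P_2)^*=P_1^*P_2^*$. Define
$$Q(z)=\prod_{j=1}^k(1-\alpha_jz),\qquad E(z)=\exp\Big(-\sum_{\ell=1}^m\frac{v_\ell}{\ell}z^\ell\Big),\qquad g(z)=-\sum_{\ell=1}^m\frac{\eta_\ell}{\ell}z^\ell.$$
We can compute $E$ from the data, and $\|g\|_\infty=\nu$. Newton's identities say that $\log Q=-\sum_{\ell\ge1}p_\ell z^\ell/\ell$. This gives the first observation below, and $|\alpha_j|=1$ gives the second.

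\begin{observation}\label{obs:newton}
$E\equiv Qe^g\pmod{z^{m+1}}$.
\end{observation}

\begin{observation}\label{obs:reflect}
$Q=\omega Q^*$, where $\omega=\prod_j(-\alpha_j)$.
\end{observation}

We split a polynomial of degree $N$ into halves with the operator
$$T\Big(\sum_{j\ge0}a_jz^j\Big)=\sum_{j\ge0}\chi(j)a_jz^j,\qquad\chi(j)=\min\Big(1,\max\Big(0,\frac{m+1-j}{L}\Big)\Big).$$
We regard its output as having formal degree $N$. Note that $T$ reads only $a_0,\dots,a_m$, and that $\chi(j)+\chi(N-j)=1$. Hence $F=TF+(TF^*)^*$ for every $F$ of formal degree $N$.

Now let $R$ be any polynomial of degree $N-k$, and put $F=QR$. By Observation~\ref{obs:reflect} we have $F^*=\overline\omega\,QR^*$, and therefore
\begin{equation}\label{eq:split}
F=T(QR)+\omega\,\big(T(QR^*)\big)^*.
\end{equation}
The right side depends on the sources only through $p_1,\dots,p_m$ and $\omega$.

\subsection{The Effect of Noise}

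Let $\widetilde Q=\sum_{j\le k}q_jz^j$ be the Taylor polynomial of $E$ of degree $k$. Our estimates of $\omega$ and $F$ are
\begin{equation}\label{eq:estimate}
\widetilde\omega=\frac{\sum_{j=0}^kq_jq_{k-j}}{\sum_{j=0}^k|q_j|^2},\qquad\widetilde F=T(ER)+\widetilde\omega\,\big(T(ER^*)\big)^*.
\end{equation}

\begin{lemma}\label{lem:omega}
If $m\ge k$ and $\nu\le1/4$, then $|\widetilde\omega|\le1$ and $|\widetilde\omega-\omega|\le8\nu$.
\end{lemma}

\begin{proof}
We have $\widetilde\omega=\langle\widetilde Q,\widetilde Q^*\rangle/\|\widetilde Q\|_2^2$, so $|\widetilde\omega|\le1$. Since $m\ge k$, Observation~\ref{obs:newton} shows that $\widetilde Q-Q$ is a truncation of $Q(e^g-1)$. Also $\|e^g-1\|_\infty\le2\nu$. Hence $\|\widetilde Q-Q\|_2\le2\nu\|Q\|_2$, and Observation~\ref{obs:reflect} gives $\|\widetilde Q-\omega\widetilde Q^*\|_2\le4\nu\|Q\|_2$. By Cauchy--Schwarz,
$$|\widetilde\omega-\omega|=\frac{|\langle\widetilde Q-\omega\widetilde Q^*,\widetilde Q^*\rangle|}{\|\widetilde Q\|_2^2}\le\frac{4\nu}{1-2\nu}\le8\nu,$$
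as claimed.
\end{proof}

This is our only use of $m\ge k$. That condition can be dropped if $\sum_jf_j$ is known modulo one to within $\nu$.

\begin{lemma}\label{lem:noise}
Under the same hypotheses, $\|\widetilde F-F\|_\infty\le(48\nu/\eps)\|F\|_\infty$ for every choice of $R$.
\end{lemma}

\begin{proof}
We have $L\chi(|j|)=(m+1-|j|)_+-(m+1-L-|j|)_+$, where $m+1-L=N-m-1\ge0$. The sequence $(n-|j|)_+$ gives the Fourier coefficients of a nonnegative Fej\'er kernel of mass $n$. So $T$ is convolution with a kernel whose $L^1$ norm is at most $(2m+2-L)/L=N/L\le4/\eps$.

By Observation~\ref{obs:newton} we may replace $E$ by $Qe^g$ inside $T$. Subtracting \eqref{eq:split} from \eqref{eq:estimate} gives
$$\widetilde F-F=T\big(QR(e^g-1)\big)+\widetilde\omega\,\Big(T\big(QR^*(e^g-1)\big)\Big)^*+(\widetilde\omega-\omega)\big(T(QR^*)\big)^*.$$
On the circle $|QR^*|=|F|$. So the right side is at most $(4/\eps)(2\nu+2\nu+8\nu)\|F\|_\infty$.
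\end{proof}

In particular $R$ may depend on the noisy data. It remains to choose it so that $|F|$ is comparable to $\|F\|_\infty$ except near the sources.

\subsection{The Preconditioner}\label{sec:pre}

We will reuse this construction in Section~\ref{sec:weights}. So in this subsection and the next we assume only that the sources are $(r,1/D)$-regular and that
\begin{equation}\label{eq:hyp}
m\le D\le N\le2m+1,\qquad N-D\ge\frac{\eps m}{2},\qquad\nu\le\frac\eps8,\qquad\kappa\in\{1,2\},\qquad\frac{N-k}{\kappa}\in\Z.
\end{equation}
The algorithm uses $\kappa=1$. Put $h=r/D$, so that $1/(3m)\le h\le1$ and $hk\le r$. A half-open interval of length $h$ contains at most $r$ sources. It follows that for every $t$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^k\frac{h^2}{h^2+\|t-f_j\|^2}\le Cr.
\end{equation}

Let $J$ be the Jackson kernel, that is, the normalized square of the Fej\'er kernel of degree $\lfloor m/2\rfloor$. It is an even nonnegative trigonometric polynomial of degree at most $m$, with $\int_0^1 J=1$ and $\int_{-1/2}^{1/2}t^2J(t)\,dt\le C/m^2$. Let $K$ be the convolution of $J$ with the uniform distribution on $[-h/2,h/2]$. Then $0\le x*K\le r/h=D$.

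The density of the artificial sources is
$$\lambda(t)=N-k-2\re\sum_{\ell=1}^m\widehat K(\ell)\,v_\ell\,e(-\ell t),$$
which we can compute from the data. Equivalently,
$$\lambda=N-x*K-\zeta*K,\qquad\text{where }\zeta(t)=2\re\sum_{\ell=1}^m\eta_\ell\,e(-\ell t).$$
Bernstein's inequality gives $|\zeta|\le2\|g'\|_\infty\le2m\nu$. Hence
$$\eps m/4\le\lambda\le2N,\qquad\int_0^1\lambda=N-k.$$
Cut $[0,1]$ into $(N-k)/\kappa$ consecutive intervals $I_i$, each of $\lambda$-mass $\kappa$. Let $b_i$ be any point within $h/N$ of the barycenter $\kappa^{-1}\int_{I_i}t\lambda(t)\,dt$. Our preconditioner is
\begin{equation}\label{eq:R}
R(z)=\prod_i\big(1-\rho\,e(b_i)z\big)^\kappa,\qquad\rho=e^{-2\pi h}.
\end{equation}

\subsection{Bounding the Preconditioned Polynomial}

We use the coordinate $z=e(-w)$, where $w=t+iy\in\mathbb C/\Z$. The zeros of $F=QR$ are at $w=f_j$ and $w=b_i+ih$. Let $d_j(w)=(\|t-f_j\|^2+y^2)^{1/2}$ be the distance from $w$ to the $j$th source.

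\begin{lemma}\label{lem:flat}
Assume \eqref{eq:hyp}. There is an $A\le C^r\eps^{-C}$ such that whenever $|\im w|\le h/2$,
$$\frac1A\prod_{j=1}^k\min\Big(1,\frac{d_j(w)}{h}\Big)\le|F(e(-w))|\le A.$$
\end{lemma}

We first move the true sources out to the circle that carries the artificial ones.

\begin{claim}\label{claim:potential}
If $|\im w|\le h/2$ and $z=e(-w)$, then $\big|\log|Q(\rho z)R(z)|\big|\le C(r+\log(1/\eps))$.
\end{claim}

\begin{proof}
For all real $a$ and $s$,
\begin{equation}\label{eq:modulus}
|1-e^{-2\pi a}e(s)|^2=4e^{-2\pi a}(\sin^2\pi s+\sinh^2\pi a).
\end{equation}
Let $a=h-y\ge h/2$ and $\phi(s)=\log|1-e^{-2\pi a}e(s)|$. This function is even and has mean zero. Differentiating the logarithm of \eqref{eq:modulus} gives
\begin{equation}\label{eq:deriv}
|\phi'(s)|\le\frac{C}{(h^2+\|s\|^2)^{1/2}},\qquad|\phi''(s)|\le\frac{C}{h^2+\|s\|^2}.
\end{equation}
Put $\beta=\kappa\sum_i\delta_{b_i}$. The quantity to be bounded is
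$$\phi*(x+\beta)=\phi*(x-x*K)\ -\ \phi*\zeta*K\ +\ \phi*(\beta-\lambda),$$
evaluated at $t$. The constant $N$ has dropped out because $\phi$ has mean zero. We bound the three terms in turn.

\emph{Blurring.} By \eqref{eq:sum} and \eqref{eq:deriv}, the second derivative of $\phi*x$ is at most $Cr/h^2$ in absolute value. The kernel $K$ is the periodization of an even probability density with variance at most $h^2/12+C/m^2\le Ch^2$. By Taylor's theorem the first term is at most $Cr$.

\emph{Noise.} For $\ell\ne0$ we have $\widehat\phi(\ell)=-e^{-2\pi a|\ell|}/(2|\ell|)$. So $\phi*\zeta(s)=\re g(e^{-2\pi a}e(-s))$. By the maximum principle the second term is at most $\nu\le1$.

\emph{Discretization.} Moving every $b_i$ to the exact barycenter changes the third term by at most $N\cdot(h/N)\cdot(C/h)=C$. So assume that the barycenters are exact. The third term is the sum over $i$ of
$$\int_{I_i}\big(\phi(b_i-t)-\phi(s-t)\big)\lambda(s)\,ds.$$
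Let $H=24h/\eps$. Each $I_i$ has length at most $8/(\eps m)\le H$.

If $I_i$ comes within wrap-around distance $H$ of $t$, we bound its contribution by $\kappa\int_{I_i}|\phi'(s-t)|\,ds$. These intervals lie within distance $2H$ of $t$. So together they contribute at most $C\int_0^{2H}(h^2+s^2)^{-1/2}ds\le C\log(2/\eps)$.

On every other $I_i$, the distance $\|s-t\|$ is at least $H$ and varies by at most a factor of two. Expand $\phi(s-t)$ around $s=b_i$. The linear term integrates to zero, so the contribution is at most
$$|I_i|^2\sup_{s\in I_i}|\phi''(s-t)|\le CH\int_{I_i}\frac{ds}{\|s-t\|^2}.$$
These bounds sum to at most $CH\int_H^\infty s^{-2}ds=C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
By the claim it suffices to bound $|Q(z)/Q(\rho z)|$. By \eqref{eq:modulus},
$$\Big|\frac{Q(z)}{Q(\rho z)}\Big|^2=e^{2\pi hk}\prod_{j=1}^k\tau_j,\qquad\tau_j=\frac{\sin^2\pi(t-f_j)+\sinh^2\pi y}{\sin^2\pi(t-f_j)+\sinh^2\pi(h-y)}.$$
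We have $1\le e^{2\pi hk}\le e^{2\pi r}$. Also $\tau_j\le1$, since $|y|\le h-y$. This proves the upper bound.

The numerator of $\tau_j$ is at least $4d_j^2$, and $\sinh\pi(h-y)\le Ch$ because $h\le1$. Therefore
$$\frac1{\tau_j}\le1+\frac{Ch^2}{d_j^2}\le\max\Big(1,\frac h{d_j}\Big)^2\Big(1+\frac{Ch^2}{\max(h,d_j)^2}\Big).$$
By \eqref{eq:sum}, the product over $j$ of the last factor is at most $e^{Cr}$. This proves the lower bound.
\end{proof}

\subsection{The Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sc FillAndFactor}. \textbf{Input:} $k,r,\eps$ and $v_1,\dots,v_m$. \textbf{Output:} $\{\widehat f_j\}$.
\begin{enumerate}\itemsep0pt
\item Choose $D$, $N$ and $L$ as in \eqref{eq:param}.
\item Compute the density $\lambda$ and the preconditioner $R$ of \eqref{eq:R}, with $\kappa=1$.
\item Compute $E$ modulo $z^{m+1}$, and then $\widetilde\omega$ and $\widetilde F$ as in \eqref{eq:estimate}.
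\item Find the $k$ zeros $z_1,\dots,z_k$ of $\widetilde F$ of smallest modulus.
\item Output $\widehat f_j=-\arg(z_j)/(2\pi)$ modulo one.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The conditions \eqref{eq:hyp} follow from \eqref{eq:slack} and the noise condition. If $\nu=0$ then $\widetilde F=F$ and the output is exact, so assume $\nu>0$.

The polynomial $\widetilde F-F$ has degree at most $N$, and $hN\le2r$. So in the disk $|z|\le e^{\pi h}$ it is bounded by $e^{2\pi r}$ times its maximum on the unit circle. By Lemmas~\ref{lem:noise} and~\ref{lem:flat}, in that disk
\begin{equation}\label{eq:rouche}
|\widetilde F-F|\le\frac{48e^{2\pi r}A\nu}{\eps}<\frac1A\Big(\frac\theta{192}\Big)^r,\qquad\text{where }\theta=192\Big(\frac{96e^{2\pi r}A^2\nu}{\eps}\Big)^{1/r}.
\end{equation}
We have $\theta\le C(\nu/\eps^C)^{1/r}$. If the constant in the noise condition is large enough, then $\theta\le1/4$. We will show that the matching distance is at most $\theta h\le\theta r/m$.

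\emph{Step 4 selects the right zeros.} Let $F_s=F+s(\widetilde F-F)$ for $0\le s\le1$. For any $w$, at most $2r$ sources have $d_j(w)<h$. So when $h/4\le|\im w|\le h/2$, Lemma~\ref{lem:flat} gives $|F|\ge16^{-r}/A>|\widetilde F-F|$. By Rouch\'e's theorem each $F_s$ has exactly $k$ zeros in $|z|\le e^{\pi h}$, and they all satisfy $|\im w|<h/4$. We may follow them along continuous paths $w_j(s)\in\mathbb C$ with $w_j(0)=f_j$. The algorithm outputs the numbers $\re w_j(1)$ modulo one. At every point of these paths, $|F|\le|\widetilde F-F|$.

\emph{No zero moves far.} Suppose that $|\re w_i(1)-f_i|>\theta h$ for some $i$. Then $\re w_i(s)$ takes every value in an interval $I$ of length $\theta h\le h/4$ with endpoint $f_i$. Let $S$ index the sources that have a representative in $[f_i-h/2,f_i+h/2)$, and use those representatives. Then $1\le|S|\le r$.

Let $w$ be a point of the path with $t=\re w\in I$. For $j\in S$ we have $|t-f_j|\le3h/4\le3/4$, and so $d_j(w)\ge|t-f_j|/3$. For $j\notin S$ we have $d_j(w)\ge h/4$. Hence Lemma~\ref{lem:flat} gives
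$$|F(e(-w))|\ge\frac{16^{-r}}{A}\prod_{j\in S}\frac{|t-f_j|}{3h}.$$
By Chebyshev's theorem, a monic polynomial of degree $n$ has absolute value at least $(|I|/4)^n$ somewhere on $I$. So at some point of the path,
$$|F|\ge\frac{16^{-r}}{A}\Big(\frac{\theta}{12}\Big)^r=\frac1A\Big(\frac{\theta}{192}\Big)^r.$$
This contradicts \eqref{eq:rouche}.

\emph{Running time.} In degree $O(m)$, the following all take $\widetilde O(m)$ operations: multiplying polynomials, forming a polynomial from its roots, evaluating at $O(m)$ points \cite{GG}, and exponentiating a power series \cite{Br}.

The antiderivatives of $\lambda(t)$ and $t\lambda(t)$ are explicit combinations of $t$, $t^2$ and trigonometric polynomials of degree at most $m$. So $O(\log m)$ rounds of simultaneous bisection find the endpoints of all the $I_i$ within $1/(4N^3)$. As $\lambda\le2N$, this gives the barycenters within $1/N^2\le h/N$.

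For Step 4 we use Pan's theorem \cite{Pa}: if a polynomial of degree $n$ has its zeros in the unit disk, then they can all be found within $2^{-b}$ in $n\,\mathrm{polylog}(n,b)$ operations. We apply it, after rescaling, to $z^N\widetilde F(1/z)$, whose zeros have modulus at most $e^\pi$. The zero-free band $h/4\le\im w\le h/2$ lets us select the correct $k$ zeros from their approximations once $b\ge C\log 2m$. So $b$ bits of the output cost $m\,\mathrm{polylog}(m,b)$ operations.
\end{proof}

\section{The Need for Both Conditions}

The first part of Theorem~\ref{thm:lower} is immediate. If $m<k$, then the set $\{j/k\}$ and its rotation by $1/(2k)$ both have $p_1=\dots=p_m=0$.

For the second part, we start from an approximate null vector of a Vandermonde matrix, built as in \cite{Mo}. There the vector supplies the amplitudes of the two signals. We have no freedom in the amplitudes, so we convert it into a displacement of the locations.

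\subsection{From Null Vectors to Identical Sources}

\begin{lemma}\label{lem:transfer}
Let the $f_j$ be distinct modulo one, let the $c_j$ be real, and put
$$\Phi(t)=1+\sum_jc_j\cot\pi(t-f_j).$$
Let $f'_j=f_j$ when $c_j=0$, and let the remaining $f'_j$ be zeros of $\Phi$ that are distinct modulo one. Suppose that $|\sum_jc_j\alpha_j^\ell|\le\gamma\le1/(4m)$ for $1\le\ell\le m$. Then $|p_\ell-p'_\ell|\le4m\gamma$ for $1\le\ell\le m$.
\end{lemma}

\begin{proof}
We may discard the indices with $c_j=0$. Put $\widehat c_\ell=\sum_jc_j\alpha_j^\ell$. In the variable $z=e(-t)$,
$$\Phi=1+i\sum_jc_j\frac{1+\alpha_jz}{1-\alpha_jz}.$$
This is a rational function with denominator $\prod_j(1-\alpha_jz)$. Its numerator has no larger degree, so the $f'_j$ account for all of its zeros. Dividing by its value at $z=0$ and expanding there, we get
$$\prod_j\frac{1-e(f'_j)z}{1-\alpha_jz}=1+G(z),\qquad G(z)=\frac{2i}{1+i\widehat c_0}\sum_{\ell\ge1}\widehat c_\ell z^\ell.$$
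Hence $(p_\ell-p'_\ell)/\ell$ is the coefficient of $z^\ell$ in $\log(1+G)$.

Since $\widehat c_0$ is real, the first $m$ coefficients of $G$ have modulus at most $2\gamma$, and their moduli sum to at most $1/2$. So for $\ell\le m$, the coefficient of $z^\ell$ in $G^n$ has modulus at most $2\gamma\cdot2^{1-n}$. Summing over $n$ gives $|p_\ell-p'_\ell|\le4\ell\gamma$.
\end{proof}

\subsection{Lower Bounding the Cutoff}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, second part]
Let $\Delta'=(1+\eps/2)\Delta$ and $f_j=j\Delta'$ for $0\le j<k$. Then $k\Delta'\le m\Delta'\le1/2-\eps/4$. Put
$$n=\lceil4/\eps\rceil,\qquad s=\Big\lfloor\frac{k-1}{n-1}\Big\rfloor\ge\frac{\eps k-5}{4}.$$
Let $(a_j)$ be the distribution of a sum of $s$ independent uniform elements of $\{0,\dots,n-1\}$. It is supported in $\{0,\dots,k-1\}$, and it is log-concave and hence unimodal. Define
$$c_j=(-1)^j\,\xi\,\frac{a_j}{\max_ia_i},\qquad\xi=\frac{\eps\Delta}{100}.$$
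For $0\le\ell\le m$ we have $\|\frac12+\ell\Delta'\|\ge\eps/4$. Since $|\frac1n\sum_{j<n}e(jt)|\le1/(2n\|t\|)$, it follows that
\begin{equation}\label{eq:null}
\Big|\sum_jc_j\alpha_j^\ell\Big|\le2^{-s}\sum_j|c_j|\le2^{-s}k\xi=:\gamma.
\end{equation}
Using $2^{-s}\le3\cdot2^{-\eps k/4}$, and $t2^{-t/8}\le5$ for $t\ge0$, we get
$$4m\gamma\le\frac{3}{50}\,\eps k\,2^{-\eps k/4}\le2^{-\eps k/8}.$$

It remains to locate the zeros of $\Phi$. Fix $i$ with $c_i\ne0$. For $|t-f_i|\le\eps\Delta/4$ write
$$\Phi(t)=1+S(t)+c_i\cot\pi(t-f_i).$$
The $c_j$ alternate in sign and their moduli are unimodal, so any sum of consecutive $c_j$ has modulus at most $2\xi$. For $j\ne i$ we have $\Delta\le|t-f_j|\le1/2$. So on each side of $i$ the cotangents have constant sign, are monotone in $j$, and have modulus at most $1/(\pi\Delta)$. Summation by parts gives $|S(t)|\le4\xi/(\pi\Delta)<1/2$.

Consider the side of $f_i$ on which $c_i\cot\pi(t-f_i)$ is negative. This term tends to $-\infty$ at $f_i$. At distance $\eps\Delta/4$ its modulus is at most $4\xi/(\pi\eps\Delta)<1/2$, so $\Phi$ is positive there. Hence $\Phi$ has a zero $f'_i$ within $\eps\Delta/4$ of $f_i$. At this zero $|\tan\pi(f'_i-f_i)|\ge2|c_i|/3$, and so $|f'_i-f_i|\ge|c_i|/6$.

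Thus every source moves by at most $\eps\Delta/4$, and the new set is $\Delta$-separated. Some source moves by at least $\xi/6=\eps\Delta/600$ and stays at least $\Delta$ away from all the other $f_j$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{The Limits of Linear Tests}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix a smooth function $\psi$, compactly supported in $(0,1)$, that equals $1/4$ on $[1/4,3/4]$. Let $y_\pm(s)$ be the inverse of the map $y\mapsto y\pm\psi(y/k)$. It is the identity outside $(0,k)$. Its derivative is $1+O(1/k)$, which is at least $1/(1+\eps/2)$ because $k\ge C/\eps$. With $\Delta'=(1+\eps/2)\Delta$, put
$$f_j=\Delta'j,\qquad f_j^\pm=\Delta'y_\pm(j),\qquad u_j=y_+'(j),\qquad0\le j<k.$$
As $k\Delta'<1$, all three sets are $\Delta$-separated. For $j$ near $k/2$ we have $f^\pm_j=\Delta'(j\mp1/4)$, which gives the claim about the matching distance.

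Let $\xi=\ell\Delta'\in[0,1-\eps/2]$, and consider
$$G_\pm(s)=e(\xi y_\pm(s))-e(\xi s),\qquad G_0(s)=y_+'(s)\,e(\xi y_+(s))-e(\xi s).$$
We need to bound $\sum_{j\in\Z}(G_++G_-)(j)$ and $\sum_{j\in\Z}G_0(j)$. Each of the three functions is $e(\xi s)$ times a smooth function supported in $[0,k]$ whose $a$th derivative is $O_a(k^{-a})$. So its Fourier transform at an integer $n\ne0$ is $O_a(k^{1-a}|n-\xi|^{-a})$. By Poisson summation, its sum over $\Z$ equals its integral up to $O_a(k(\eps k)^{-a})$. Changing variables gives
$$\int G_0=0,\qquad\int G_\pm=\pm\frac1k\int e(\xi y)\,\psi'(y/k)\,dy.$$
The integrals of $G_+$ and $G_-$ cancel, and the theorem follows.
\end{proof}

\section{Further Consequences}

\subsection{Known Amplitudes}\label{sec:weights}

Here we use the flat polynomial as a test function. It depends on both of the signals being compared, which is why there is no conflict with Theorem~\ref{thm:linear}.

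\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Extend $u_j$ periodically, and set $f_{j+k}=f_j+1$ and $f'_{j+k}=f'_j+1$. Let $Y_j$ be the closed interval with endpoints $f_j$ and $f'_j$. Let $\sigma_j=1$ if $f'_j\ge f_j$, and $\sigma_j=-1$ otherwise. The function $W=\sum_{j\in\Z}\sigma_ju_j\mathbf 1_{Y_j}$ has period one, and
\begin{equation}\label{eq:W}
\int_0^1W=\sum_{j=1}^ku_j(f'_j-f_j),\qquad\int_0^1W(t)e(\ell t)\,dt=\frac{p'_\ell-p_\ell}{2\pi i\ell}\quad(\ell\ne0).
\end{equation}

Both endpoints of $Y_j$ increase with $j$. Suppose $\sigma_j\ne\sigma_{j+1}$. Then the right endpoint of $Y_j$ and the left endpoint of $Y_{j+1}$ are consecutive points of the \emph{same} signal. So these two intervals are separated by a gap of length at least $\Delta$, and the gap meets no other interval. Mark the midpoint of every such gap.

Modulo one we obtain an even number of marks $t_1,\dots,t_s$. They are $\Delta$-separated, and each is at distance at least $\Delta/2$ from the support of $W$. Intervals of opposite signs are disjoint, so
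$$\int_0^1|W|=\sum_{j=1}^ku_j|f_j-f'_j|.$$
If $s=0$ this equals $|\int_0^1 W|$, and we are done.

Otherwise apply Section~\ref{sec:pre} with the marks as the sources, with no noise, and with $r=1$, $D=2m/(1+\eps)$, $N=2m$ and $\kappa=2$. The conditions \eqref{eq:hyp} hold, and $h=1/D\le\Delta$. The function
$$P(t)=\pm\prod_{j=1}^s2\sin\pi(t-t_j)\ \prod_i\big|1-\rho\,e(b_i-t)\big|^2$$
is a real trigonometric polynomial of degree $s/2+(2m-s)/2=m$. It changes sign exactly at the marks, so we can choose the overall sign to make $PW\ge0$.

Moreover $|P(t)|=|F(e(-t))|$. By Lemma~\ref{lem:flat} we have $|P|\le A$ everywhere and $|P|\ge1/(4A)$ on the support of $W$. Therefore
$$\frac1{4A}\int_0^1|W|\le\int_0^1PW\le A\Big(\sum_{|\ell|\le m}|\widehat W(\ell)|^2\Big)^{1/2}.$$
The theorem follows from \eqref{eq:W}.
\end{proof}

The threshold is sharp for every choice of amplitudes. Suppose $k\le m\le(1-\eps)/(2\Delta)$, and take $f_j$ and $c_j$ from Section~\ref{sec:lower}. Put $f'_j=f_j+\tau c_j/u_j$ and let $\tau\to0$. By \eqref{eq:null}, the constant in any such inequality is at least $c\,2^{\eps k/4}/\sqrt m$.

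\subsection{Uniform Mixtures of Gaussians}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For the upper bound, let $m=\lceil B/\Delta\rceil+1\ge k$ and $\Lambda=2m\Delta$. The points $f_j=\theta_j/\Lambda$ lie in $[0,1/2]$ and are $1/(2m)$-separated. A sample $X$ satisfies
$$p_\ell=k\,e^{2\pi^2\sigma^2\ell^2/\Lambda^2}\,\mathbb E\,e(\ell X/\Lambda).$$
Replace the expectation by an average over $n$ samples. For $\ell\le m$ the resulting noise satisfies $\mathbb E|\eta_\ell|\le k\,e^{\pi^2\sigma^2/(2\Delta^2)}/\sqrt n$. Now apply Markov's inequality to $\sum_\ell|\eta_\ell|/\ell$, and use Theorem~\ref{thm:main} with $\eps=1/(2m)$.

For the lower bound, scale so that $\Delta=1$, and let $k_0=\lfloor k/3\rfloor$. Carry out the construction of Section~\ref{sec:lower} with $k_0$ sources, separation $\Delta_0$ and cutoff $\lfloor(1-\eps)/(2\Delta_0)\rfloor$. Divide the locations by $\Delta_0$, and let $\Delta_0\to0$ along a subsequence on which they converge. We obtain $\theta_j=(1+\eps/2)j$ and $\theta'_j$ with $\eps/600\le\max_j|\theta_j-\theta'_j|\le\eps/4$ and
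$$\Big|\sum_j\big(e(\xi\theta_j)-e(\xi\theta'_j)\big)\Big|\le2^{-\eps k_0/8}\qquad\text{for all real }|\xi|\le\frac{1-\eps}{2}.$$
Enlarge both sets to $k$ means by continuing the progression $(\theta_j)$ for at least $k_0$ steps on each side. Both sets are $1$-separated, and they have the same convex hull $I$, of length at most $2k$.

Let $q$ and $q'$ be the two mixture densities. On $I$ we have $q\ge c/(k\sigma)$. By Plancherel's theorem and the Gaussian tail bound,
$$\int(q-q')^2\le\frac C\sigma\Big(2^{-\eps k_0/4}+e^{-(1-\eps)^2\pi^2\sigma^2}\Big),\qquad\int_{I^c}|q-q'|\le Ce^{-(k_0-1)^2/(2\sigma^2)}.$$
Since $k\ge C\sigma^2/\eps$, the squared Hellinger distance satisfies
$$\int(\sqrt q-\sqrt{q'})^2\le\int_I\frac{(q-q')^2}{q}+\int_{I^c}|q-q'|\le Ck\,e^{-(1-\eps)^2\pi^2\sigma^2}.$$
An estimator with error below $\eps/1200$ distinguishes $q$ from $q'$. The number of samples needed for that is at least a constant times the reciprocal of the squared Hellinger distance.
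\end{proof}

\end{document}
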